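\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\zb}{\overline{\zeta}}
\newcommand{\pb}{\overline{p}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bchi}{\bm{\chi}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bth}{\bm{\theta}}

\begin{document}

\title{A Short Convergence Proof for Second-Order LSTM-Based Adaptive Learning}
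\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the extended Kalman filter (EKF) based algorithm of Vural, Erg\"ut and Kozat for training Long Short-Term Memory (LSTM) networks online. Their main theorem states that the weights remain bounded and the squared error converges to $[0,4\zb^2]$, provided that the linearization residuals are bounded by $\zb$ and the covariance matrices are bounded. We give a short proof under the same hypotheses by looking at the output layer. For a scalar target, a one-dimensional calculation bounds the total number of updates. For a vector target, the residual bound at two output nodes already excludes every update. In both cases, the loss leaves the interval only finitely often.
\end{abstract}

\begin{center}\bfseries EDICS Category: MLR-SLER, MLR-DEEP.\end{center}

\section{Introduction}

\subsection{Preliminaries}
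In adaptive regression, a learner predicts each term of a target sequence and adjusts its parameters once that term is revealed~\cite{CBL}. LSTM networks~\cite{LSTM} suit this task because they can retain information over long periods. They can be trained accurately with the EKF~\cite{Haykin}, but each step then has a cost quadratic in the number of weights. The independent EKF (IEKF) lowers this cost by giving each node its own filter.

Vural, Erg\"ut and Kozat~\cite{VEK} equipped the IEKF with an adaptive measurement noise level and a dead zone, i.e., a rule that skips the update when the error is small. Their main theorem~\cite[Theorem~1]{VEK} is a stability and convergence guarantee for this algorithm. Here we prove that theorem by showing that the algorithm makes finitely many updates. Since all nodes are updated at the same times, we may count the updates at whichever node is easiest to analyze. We choose the output nodes, whose Jacobians involve no differentiation through time.

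\subsection{Prior Art and Comparison}
The only earlier argument for the theorem that we know of is the one in~\cite[Appendix~A]{VEK}. It treats an arbitrary node in an arbitrary output dimension. It establishes a three-part lemma with the matrix inversion formula, and then estimates the increment of a Lyapunov function over some twenty numbered formulas. Two of its steps are not justified (see Remark~\ref{rem:gaps}). Earlier convergence studies of EKF training for recurrent networks include~\cite{Rubio}, which also uses a dead zone, and~\cite{Wang}. The later study~\cite{VIK} concerns a different gain, with a stochastic noise model and a small initial error.

Our tools are classical. The Lyapunov function is that of~\cite{VEK} and is standard for least squares with a dead zone~\cite{GS}. Counting corrections by the progress each one makes goes back to the perceptron theorem~\cite{Novikoff} and to Yakubovich's finitely convergent algorithms~\cite{Yakubovich}. The decrement in Lemma~\ref{lem:drop} is a one-step instance of a known least-squares identity~\cite{AW,ZK}. We derive it directly by factoring the covariance, as in square-root filtering~\cite{Bierman}. What we add is the reduction to the output layer, which makes the vector-valued Lyapunov analysis unnecessary.

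\subsection{Contributions}
\begin{enumerate}
\item We prove~\cite[Theorem~1]{VEK} for all network dimensions with no added hypothesis. In particular, the inputs and the recurrent Jacobians may be unbounded. The proof uses only elementary linear algebra.
\item The same argument bounds the number of updates explicitly. It also shows that the covariance hypothesis is automatic when the process noise levels are bounded.
\end{enumerate}

\subsection{Organization of the Paper}
Sections~\ref{sec:model} and~\ref{sec:alg} recall the network and the algorithm. Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} concludes. The entire proof of the main theorem is in Appendix~\ref{app:a}.

\section{Model and Problem Description}\label{sec:model}
We write $\norm{\cdot}$ for the Euclidean norm, $\bu_k$ for the $k$th standard basis vector, and $[\bx;\by]$ for two stacked columns. For symmetric matrices, $\geq$ and $>$ refer to the positive semidefinite order.

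At time $t=1,2,\ldots$, the learner receives $\bx_t\in\mathbb{R}^{n_x}$ and outputs a prediction $\hat{\bd}_t$. It then observes $\bd_t\in[-1,1]^{n_d}$ and incurs the loss $\norm{\be_t}^2$, where $\be_t=\bd_t-\hat{\bd}_t$. The prediction comes from the network
\begin{align}
\mathbf{z}_t&=\tanh(\bW^{(z)}[\bx_t;\by_{t-1}]),\nonumber\\
\mathbf{i}_t&=\sigma(\bW^{(i)}[\bx_t;\by_{t-1}]),\nonumber\\
\mathbf{f}_t&=\sigma(\bW^{(f)}[\bx_t;\by_{t-1}]),\nonumber\\
\mathbf{o}_t&=\sigma(\bW^{(o)}[\bx_t;\by_{t-1}]),\nonumber\\
\mathbf{c}_t&=\mathbf{i}_t\odot\mathbf{z}_t+\mathbf{f}_t\odot\mathbf{c}_{t-1},\nonumber\\
\by_t&=\mathbf{o}_t\odot\tanh(\mathbf{c}_t),\label{eq:y}\\
\hat{\bd}_t&=\tanh(\bW^{(d)}\by_t).\label{eq:d}
\end{align}
Here $\mathbf{c}_t,\by_t\in\mathbb{R}^{n_s}$, $\sigma$ is the logistic sigmoid, and $\sigma$, $\tanh$ and the product $\odot$ act entrywise.

A \emph{node} is a row of one of the five weight matrices, so there are $4n_s+n_d$ nodes. We number them so that node $k\leq n_d$ is the $k$th row of $\bW^{(d)}$, and we call these the \emph{output nodes}.

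\section{The IEKF-Based Training Algorithm}\label{sec:alg}
Let $\hat{\bth}_{i,t}$ be the weight vector of node $i$ at time $t$, and let $\bH_{i,t}$ be the Jacobian of $\hat{\bd}_t$ with respect to it, taken through the unfolded network. The vector $\by_t$ is computed without $\bW^{(d)}$, and its entries lie in $[-1,1]$ by~\eqref{eq:y}. Hence~\eqref{eq:d} gives, for each output node $k$,
\begin{equation}\label{eq:out}
\bH_{k,t}=(1-\hat d_{t,k}^{\,2})\,\bu_k\by_t^T,\qquad \norm{\by_t}^2\leq n_s,
\end{equation}
where $\hat d_{t,k}\in(-1,1)$ is the $k$th entry of $\hat{\bd}_t$.

Algorithm~1 of~\cite{VEK} takes a threshold $\zb>0$, process noise levels $q_t\geq0$, and initial covariances $\bP_{i,1}=p_1\bI$ with $p_1>0$. Its set of update times is
\[
\U=\{t:\norm{\be_t}^2>4\zb^2\}.
\]
For $t\notin\U$, all weights and covariances are left unchanged. For $t\in\U$, every node $i$ computes
\begin{align}
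r_{i,t}&=3\Tr(\bH_{i,t}\bP_{i,t}\bH_{i,t}^T)/n_d,\label{eq:r}\\
\bG_{i,t}&=\bP_{i,t}\bH_{i,t}^T(\bH_{i,t}\bP_{i,t}\bH_{i,t}^T+r_{i,t}\bI)^{-1},\label{eq:G}\\
\hat{\bth}_{i,t+1}&=\hat{\bth}_{i,t}+\bG_{i,t}\be_t,\label{eq:theta}\\
\bP_{i,t+1}&=(\bI-\bG_{i,t}\bH_{i,t})\bP_{i,t}+q_t\bI.\label{eq:P}
\end{align}

\section{Algorithm Analysis}\label{sec:main}
Fix reference weights $\bth_i$, and define the weight error and the residual of node $i$ by
\begin{equation}\label{eq:res}
\bchi_{i,t}=\bth_i-\hat{\bth}_{i,t},\qquad
\bze_{i,t}=\be_t-\bH_{i,t}\bchi_{i,t}.
\end{equation}
In~\cite{VEK}, the reference weights realize the targets, and $\bze_{i,t}$ is written equivalently as the Taylor remainder plus the linear terms of the other nodes. We need only~\eqref{eq:res}. The standing assumption of~\cite[Section~IV]{VEK}, which defines the role of the threshold, is
\begin{equation}\label{eq:A}
\norm{\bze_{i,t}}\leq\zb\quad\text{for every node $i$ and every time $t$.}
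\end{equation}

\subsection{Performance Guarantee with a Known Residual Bound}
We first measure the progress made by one update when the target is scalar. Put
\[
V_{i,t}=\bchi_{i,t}^T\bP_{i,t}^{-1}\bchi_{i,t},\qquad
s_{i,t}=\bH_{i,t}\bP_{i,t}\bH_{i,t}^T.
\]

\begin{lemma}\label{lem:drop}
Let $n_d=1$ and assume~\eqref{eq:A}. Then every $\bP_{i,t}$ is positive definite. For every node $i$ and every $t\in\U$, we have $s_{i,t}>0$, so the update is well defined, and
\[
V_{i,t}-V_{i,t+1}\geq\frac{2\zb^2}{3s_{i,t}}.
\]
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:a}.
\end{proof}

The following is~\cite[Theorem~1]{VEK}, with both conclusions made quantitative.

\begin{theorem}\label{th:main}
Assume~\eqref{eq:A}, and suppose that $\sum_i\Tr(\bP_{i,t})\leq\pb<\infty$ for all $t$. Then:
\begin{enumerate}
\item The weights are bounded. For all $i$ and $t$,
\[
\norm{\bchi_{i,t}}^2\leq(\pb/p_1)\norm{\bchi_{i,1}}^2.
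\]
\item The loss $\norm{\be_t}^2$ converges to the interval $[0,4\zb^2]$. In fact, the number of times it lies outside this interval is
\[
|\U|\leq\frac{3n_s\pb\,\norm{\bchi_{1,1}}^2}{2p_1\zb^2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:a}.
\end{proof}

\begin{remark}\label{rem:vector}
For $n_d\geq2$, the proof shows that~\eqref{eq:A} forces $\U=\emptyset$. Thus the hypothesis of~\cite{VEK} fails on every run with vector targets in which an update occurs. This limitation belongs to the original statement. The case in which the theorem describes learning is $n_d=1$, which covers all the real-data experiments in~\cite{VEK}.
\end{remark}

\begin{remark}
Under~\eqref{eq:A}, the covariance hypothesis holds whenever $\overline q=\sup_tq_t$ is finite. By Remark~\ref{rem:vector}, we may take $n_d=1$. Each update gives $\bP_{1,t+1}\leq\bP_{1,t}+\overline q\bI$, so $s_{1,t}\leq n_s(p_1+m\overline q)$ at the $m$th update by~\eqref{eq:out}. The series $\sum_m(p_1+m\overline q)^{-1}$ diverges, whereas the decrements in Lemma~\ref{lem:drop} sum to at most $V_{1,1}$. Hence $\U$ is finite, and each $\bP_{i,t}$ takes finitely many values.
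\end{remark}

\begin{remark}\label{rem:gaps}
Our argument avoids two gaps in the proof in~\cite{VEK}.

First, that proof infers $V_{i,t}\to0$ from infinitely many strict decreases. Such an inference needs a lower bound on the decrements, which~\eqref{eq:out} supplies at the output node.

Second, with $\mathbf{M}=\bH\bP\bH^T+r\bI$, it bounds $-\norm{\be}^2/\lambda_{\max}(\mathbf{M})$ from above by $-n_d\norm{\be}^2/\Tr(\mathbf{M})$, although the inequality goes the other way. For large $n_d$, the residual bound at a single node does not imply descent. For example, take $n_d=27$, $\bP=1$, $\bH=\bu_1$, $\bchi=2\zb$, $\bze=\zb\bu_1$ and $q=0.01$. Then $\be=3\zb\bu_1$ and $\bG=0.9\bu_1^T$, and $V$ rises from $4\zb^2$ to $49\zb^2/11$.
\end{remark}

\subsection{Consequence for the Truly Online Form}
When $\zb$ is unknown, Algorithm~2 of~\cite{VEK} runs $N$ copies of the algorithm with thresholds on a dyadic grid. It averages their predictions with weights proportional to $\exp(-L_j/(8n_d))$, where $L_j$ is the past cumulative loss of copy $j$. Theorem~\ref{th:main} transfers to this mixture as follows.

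\begin{corollary}\label{cor:mix}
Suppose that one copy, with threshold $\zb$ and update set $\U$, satisfies the hypotheses of Theorem~\ref{th:main}. Then the cumulative loss of the mixture over $T$ steps is at most
\[
4\zb^2T+4n_d|\U|+8n_d\ln N.
\]
\end{corollary}
\begin{proof}
Given in Appendix~\ref{app:b}.
\end{proof}

If this threshold is at most twice the best one, $\zb_{\rm best}$, the average loss is asymptotically at most $16\zb_{\rm best}^2$. A separate statement, \cite[Theorem~3]{VEK}, asserts this for the individual losses of the mixture. Its proof takes a regret that is bounded above to be convergent, which does not follow. We neither use nor claim that pointwise statement.

\section{Conclusion}\label{sec:concl}
The main theorem of~\cite{VEK} follows from two properties of an output node: its Jacobian is bounded, and it affects only one coordinate of the prediction. The first limits the number of updates for scalar targets, and the second excludes updates for vector targets. A natural next step is to find a weaker residual condition that allows learning with vector targets and still gives convergence.

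\appendices
\section{}\label{app:a}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:drop}}]
Fix a node $i$ and a time $t\in\U$. We drop these indices and mark values at time $t+1$ with a plus sign. By induction, we may assume $\bP>0$. Since $|\zeta|\leq\zb<|e|/2$, the number $a=\bH\bchi=e-\zeta$ is nonzero. Thus $\bH\neq\mathbf{0}$ and $s>0$, and \eqref{eq:r}--\eqref{eq:G} give $\bG=\bP\bH^T/(4s)$.

Let $\bL=\bP^{1/2}\mathbf{O}$, where $\mathbf{O}$ is an orthogonal matrix whose first column is the unit vector $\bP^{1/2}\bH^T/\sqrt{s}$. Then
\[
\bP=\bL\bL^T,\qquad \bH\bL=\sqrt{s}\,\bu_1^T,\qquad
\bG=\frac{\bL\bu_1}{4\sqrt{s}}.
\]
The vector $\bv=\bL^{-1}\bchi$ therefore has squared norm $V$ and first entry $a/\sqrt{s}$. By \eqref{eq:theta}--\eqref{eq:P} and $q_t\geq0$,
\begin{align*}
\bL^{-1}\bchi^+&=\bv-\frac{e}{4\sqrt{s}}\,\bu_1,\\
\bP^+&\geq\bL\operatorname{diag}(\tfrac34,1,\ldots,1)\,\bL^T>0.
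\end{align*}
Inversion reverses the order of positive definite matrices, so $V^+\leq\frac43(a-e/4)^2/s+\sum_{j\geq2}v_j^2$. All coordinates but the first cancel in $V-V^+$, leaving
\[
s(V-V^+)\geq a^2-\frac43\Big(a-\frac e4\Big)^2
=\frac{e^2}{4}-\frac{\zeta^2}{3}\geq\frac{2\zb^2}{3}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
Suppose first that $n_d\geq2$. By~\eqref{eq:out} and~\eqref{eq:res}, the residual $\bze_{k,t}$ of output node $k$ agrees with $\be_t$ outside coordinate $k$. Every coordinate of $\be_t$ thus appears in $\bze_{1,t}$ or in $\bze_{2,t}$, and
\[
\norm{\be_t}^2\leq\norm{\bze_{1,t}}^2+\norm{\bze_{2,t}}^2\leq2\zb^2.
\]
Hence $\U$ is empty and the weights never change. Since $\pb\geq p_1$, both statements hold.

Now let $n_d=1$. By Lemma~\ref{lem:drop}, each $V_{i,t}$ is nonnegative and nonincreasing in $t$, and the trace bound gives $\bP_{i,t}\leq\pb\bI$. Therefore
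\[
\norm{\bchi_{i,t}}^2/\pb\leq V_{i,t}\leq V_{i,1}=\norm{\bchi_{i,1}}^2/p_1,
\]
which is the first statement. At the output node, \eqref{eq:out} gives $s_{1,t}\leq n_s\pb$. So every update lowers $V_{1,t}$ by at least $2\zb^2/(3n_s\pb)$. As $V_{1,t}$ starts at $\norm{\bchi_{1,1}}^2/p_1$ and stays nonnegative, the second statement follows.
\end{proof}

\section{}\label{app:b}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:mix}}]
As in~\cite{VEK}, we use the regret bound for exp-concave losses~\cite[Section~3.3]{CBL}. It states that if $\exp(-\eta\,\ell(\bd,\cdot))$ is concave on a convex prediction set for every target $\bd$, then the exponentially weighted average of $N$ experts, with rate $\eta$ and equal initial weights, has cumulative loss at most that of any expert plus $(\ln N)/\eta$.

The Hessian of $\exp(-\eta\norm{\be}^2)$ is a positive multiple of $2\eta\be\be^T-\bI$. All errors satisfy $\norm{\be}^2\leq4n_d$, so the bound applies with $\eta=1/(8n_d)$. The given copy has loss at most $4n_d$ at times in $\U$, and at most $4\zb^2$ at all other times. Summing these losses and adding $8n_d\ln N$ proves the claim.
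\end{proof}

\end{document}
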